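# Stochastic Gradient Learning with Forecast Feedback: Convergence without Stability and the Domain of Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zenner (1994) proved that stochastic gradient learning in a univariate ARX model converges almost surely to rational expectations if the feedback parameter satisfies $|a|<1$ and the equilibrium is stable. We keep his stochastic assumptions and drop stability. For $-1\le a<1$, either the estimates converge to the equilibrium or each of their limit points reproduces one of its unit or explosive roots. If these roots are simple, the autoregressive estimates converge almost surely. We also determine when the equilibrium is learned for all admissible inputs and initial values. In autoregressions with at least one exogenous variable, this happens if and only if $-1\le a<1$ and the equilibrium is stable. For pure autoregressions we obtain the corresponding criterion outside a null set of parameters on which all roots have the same modulus.

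**JEL Code:** C22, C62, D83

**Key words:** Rational expectations, stochastic gradient learning, unit roots, explosive roots

## Contents

1. Introduction
2. The Model
3. Convergence Analysis
4. Growth Analysis
5. Convergence Results

# Chapter 1. Introduction

Agents who forecast a variable from its own past change the dynamics they are trying to estimate. Their beliefs may turn a stable economy into an explosive one, or hold down an economy whose rational expectations equilibrium (REE) has a unit root. A global theory of learning therefore has to control the estimates and the growth of the data together.

Bray/Savin (1986) studied least squares learning with exogenous regressors, where this difficulty is absent. Marcet/Sargent (1989) admitted lagged endogenous variables but confined beliefs by a projection facility. Evans/Honkapohja/Williams (2010) gave local stability conditions for stochastic gradient (SG) learning. The learning of non-stationary equilibria has been examined mainly for least squares; see Evans/Honkapohja (1994), Zenner (1995) and Kuang/Yao (2017).

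The work closest to ours is Zenner (1994). His Theorem 5.3 states that the unmodified SG-algorithm converges almost surely to the REE if the feedback parameter satisfies $|a|<1$ and all characteristic roots of the REE lie inside the unit circle. For unstable equilibria he outlined the case of one lag, and conjectured that with more lags consistency requires roots of equal modulus. For $|a|>1$ he reported divergence in simulations.

Without feedback, consistency of the SG-algorithm is known when the condition number of the moment matrix grows like a small power of the logarithm of its trace (Chen/Guo (1991)). Yao/Zhang (2025) admit every power below one. Such criteria do not describe the estimates when the condition number grows like a power of the trace itself, as it typically does in unstable autoregressions. Convergence to a random limit was proved by Becker/Kumar/Wei (1985) for the SG-algorithm under minimum variance control, and by Tadić (2009) for gradient schemes with stable underlying dynamics.

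We prove three results under Zenner's assumptions on the inputs.

First, we extend his theorem to arbitrary equilibria (Theorem 5.1). For $-1\le a<1$, either the agents learn the REE or each limit point of their beliefs has a unit or explosive root in common with it. If these roots are simple, the autoregressive estimates converge. So does the whole vector if, in addition, there is at most one exogenous variable or no unit root.

Second, the range $-1\le a<1$ is exact (Theorem 5.2). For $a>1$ the REE is learned with probability zero, and the estimates explode almost surely if the REE is stable. For $a<-1$ they explode with probability close to one from suitable initial values.

Third, we find the parameters for which the conclusion of Zenner's theorem holds for all admissible inputs and initial values (Theorem 5.3). Besides $-1\le a<1$, the REE must be stable, or be a pure autoregression with just one real root or one complex pair of roots. The criterion has no exceptions if the model contains an exogenous variable. It excludes one null set of pure autoregressions, which we do not fully resolve: those whose characteristic polynomial is reducible and has all its roots on one circle of radius at least one.

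Chapter 2 sets out the model. Chapter 3 analyses the limit points of the estimates. Chapter 4 shows how growing data can stop the learning process. Chapter 5 contains the three theorems and an example.

# Chapter 2. The Model

We consider
$$y_{t+1}=\phi'z_t+a\,y^e_{t+1}+w_{t+1},\qquad t\ge0,\tag{2.1}$$
where $z_t=(Y_t',x_t')'\in\mathbb R^n$ consists of $Y_t=(y_t,\dots,y_{t-p+1})'$ and $q=n-p$ exogenous variables. Throughout, $p\ge1$, $q\ge0$, $a\neq1$ and $z_0\ne0$. A prime denotes transposition and a star conjugate transposition. Put
$$Z_t=\sum_{s\le t}z_sz_s',\qquad r_t=\operatorname{tr}Z_t,\qquad\lambda_t=\|z_t\|^2/r_t .$$
The following assumptions are those of Zenner (1994). They are in force in all statements.

**Assumption (A.1): (Learning Rule)** The forecast is $y^e_{t+1}=\theta_t'z_t$, where
$$\theta_{t+1}=\theta_t+r_t^{-1}z_t(y_{t+1}-\theta_t'z_t).$$

**Assumption (A.2): (Disturbances)** The $w_t$ are martingale differences for a filtration $\{\mathcal F_t\}$. For some constants $\sigma^2$ and $\delta>0$, almost surely,
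$$\mathrm E[w_{t+1}^2|\mathcal F_t]\le\sigma^2,\quad \sup_t\mathrm E[|w_{t+1}|^{2+\delta}|\mathcal F_t]<\infty,\quad\liminf_t\mathrm E[w_{t+1}^2|\mathcal F_t]>0 .$$
The vector $x_t$ is $\mathcal F_{\max(t-p-1,0)}$-measurable, and $\theta_0,Y_0$ are $\mathcal F_0$-measurable.

**Assumption (A.3): (Exogenous Variables)** If $q\ge1$, then almost surely $\sum_{t\le T}\|x_t\|^2=O(T)$ and $\liminf_TT^{-1}\lambda_{\min}(\sum_{t\le T}x_tx_t')>0$.

## Rational Expectations and Learnability

Put $c=1-a$. The rational expectations parameter is $\bar\theta=\phi/c$. With
$$v(s)=(s^{p-1},\dots,s,1,0,\dots,0)'\in\mathbb C^n,$$
the characteristic polynomial of a belief $\theta$ is $\pi_\theta(s)=s^p-\theta'v(s)$. We write $\pi=\pi_{\bar\theta}$ and let $\rho$ be the largest modulus of its roots. The REE is *stable* if $\rho<1$. A root $\mu$ is a *unit root* if $|\mu|=1$, and *unstable* if $|\mu|\ge1$.

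We call the REE *learnable* if $\theta_t\to\bar\theta$ a.s. for all inputs $\{w_t,x_t\}$ and initial values allowed by (A.2) and (A.3). This is a property of $(a,\phi)$, and it is the conclusion of Zenner's theorem.

Let $e_t=\theta_t-\bar\theta$, with autoregressive part $e_t^y$ and exogenous part $e^x_t$, and let $u_t=e_t'z_t$. The model becomes
$$\Delta e_t:=e_{t+1}-e_t=r_t^{-1}z_t(w_{t+1}-cu_t),\tag{2.2}$$
$$z_{t+1}=Az_t+au_tb+\nu_{t+1}=A_{e_t}z_t+\nu_{t+1}.\tag{2.3}$$
Here $b$ is the first unit vector and $\nu_t=(w_t,0,\dots,0,x_t')'$, with $w_0=0$. The matrix $A$ has first row $\bar\theta'$, its next $p-1$ rows shift the lags, and its last $q$ rows vanish. Finally, $A_e=A+abe'$.

The characteristic polynomial of $A_e$ is $s^q(\pi(s)-ae'v(s))$. The eigenspace of a nonzero eigenvalue $\mu$ is spanned by $v(\mu)$. The vectors $b,Ab,\dots,A^{p-1}b$ span $\mathbb R^p\times\{0\}$.

# Chapter 3. Convergence Analysis

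This chapter works, for any $a\ne1$, on the event
$$\mathcal R=\Big[\sum_tu_t^2/r_t<\infty\Big].$$
Constants may depend on the sample path.

## Preliminary Results

**Lemma 3.1:** (Chow (1965), Lai/Wei (1982)) *Let $\{f_t\}$ be adapted. The following hold almost surely.*

*(i) The series $\sum f_tw_{t+1}$ converges if $\sum f_t^2<\infty$. Otherwise its partial sums are $o(\sum_{t\le T}f_t^2)$.*

*(ii) If $f_t\ge0$ and $\sup f_t<\infty$, then $\sum f_tw_{t+1}^2$ and $\sum f_t$ converge or diverge together.*

*(iii) The averages $T^{-1}\sum_{t\le T}w_t^2$ have a positive lower limit and a finite upper limit.*

Parts (ii) and (iii) follow from Chow's theorem by partial summation. Applied with an exponent slightly above one, that theorem gives convergence of $\sum f_t(w_{t+1}^2-\mathrm E[w_{t+1}^2|\mathcal F_t])/(1+f_0+\dots+f_t)$.

Comparison with an integral gives, for $\alpha>0$,
$$\sum_{t>T}\lambda_tr_t^{-\alpha}\le\alpha^{-1}r_T^{-\alpha}.\tag{3.1}$$
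Hence $\sum z_tw_{t+1}/r_t$ and $\sum\lambda_tw_{t+1}^2/r_t$ converge a.s. We also have $\sum_{t\le T}\|\nu_t\|^2=O(T)$. Squaring (2.2) yields
$$\|e_{t+1}\|^2=\|e_t\|^2-c(2-c\lambda_t)\frac{u_t^2}{r_t}+2(1-c\lambda_t)\frac{u_tw_{t+1}}{r_t}+\frac{\lambda_tw_{t+1}^2}{r_t}.\tag{3.2}$$
The next lemma is largely contained in Chapter 3 of Zenner (1994).

**Lemma 3.2:** *Almost surely $\liminf r_t/t>0$. On $\mathcal R$ the norm $\|e_t\|$ converges a.s., and*
$$\sup_t\frac{r_{t+1}}{r_t}<\infty,\qquad\sum_t\|\Delta e_t\|^2<\infty,\qquad e_T'Z_Te_T=o(r_T).\tag{3.3}$$
*If $-1\le a<1$, then $\mathrm P(\mathcal R)=1$. If $a>1$, then $\|e_t\|\to\infty$ a.s. outside $\mathcal R$.*

*Proof:* Write $y_{t+1}=f_t+w_{t+1}$ and expand the square. Lemma 3.1 gives $\sum_{t\le T}y_t^2\ge\sum_{t\le T}w_t^2-O(1)$, and so the first claim.

The sum of the martingale terms in (3.2) is $O(1)+o(\sum_{t\le T}u_t^2/r_t)$. This proves that $\|e_t\|$ converges on $\mathcal R$. It also proves the claim for $a>1$, where $c<0$.

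Whenever $e_t$ is bounded, (2.3) and $\|\nu_{t+1}\|^2=O(t)=O(r_t)$ show that $r_{t+1}/r_t$ is bounded. The second assertion of (3.3) follows from $\|\Delta e_t\|^2\le2\lambda_t(c^2u_t^2+w_{t+1}^2)/r_t$.

If $s\le T$ and $r_T\le Kr_s$, then $\lambda_s+\dots+\lambda_T\le K$. By (2.2) and the Cauchy–Schwarz inequality, on $\mathcal R$ and for each $K$,
$$\max\{\|e_T-e_s\|:\ s\le T,\ r_T\le Kr_s\}\to0.\tag{3.4}$$
Splitting $\sum_{s\le T}(e_T'z_s)^2$ at $r_s=r_T/K$, we get
$$e_T'Z_Te_T\le\|e_T\|^2r_T/K+2\sum_{s\le T}u_s^2+o(r_T).$$
Kronecker's lemma gives $\sum_{s\le T}u_s^2=o(r_T)$. Since $K$ is arbitrary, (3.3) follows.

Finally, let $0<c\le2$. By Robbins/Siegmund (1971), if nonnegative adapted sequences satisfy $\mathrm E[V_{t+1}|\mathcal F_t]\le V_t+\beta_t-\eta_t$ and $\sum\beta_t<\infty$, then $V_t$ converges and $\sum\eta_t<\infty$ a.s. Applied to (3.2), this shows that $e_t$ is bounded and that $\sum(2-c\lambda_t)u_t^2/r_t<\infty$. As $2-c\lambda_t\ge2r_{t-1}/r_t$ is bounded away from zero, $\mathrm P(\mathcal R)=1$. ■

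For a path in $\mathcal R$, let $H$ be the space of sequences with $\sum\|f_t\|^2/r_t<\infty$. It is invariant under shifts by (3.3). Since $e_t'z_{t+k}=u_{t+k}+(e_t-e_{t+k})'z_{t+k}$, (3.3) also gives
$$\{e_t'z_{t+k}\}_t\in H\qquad\text{for every }k\ge0.\tag{3.5}$$
The following estimate replaces the usual lower bound on $\lambda_{\min}(Z_t)$. It requires no stability.

**Lemma 3.3:** *Almost surely on $\mathcal R$, $\sum\|e_t^y\|^2/r_t<\infty$.*

*Proof:* Iterate (2.3) $p$ times in $e_t'z_{t+p}$ and remove the terms containing $u$, which belong to $H$. By (3.5), the remaining sequence
$$f_t=g_t+\sum_{j=1}^p\beta_{t,j}w_{t+j},\qquad\beta_{t,j}=e_t'A^{p-j}b,$$
belongs to $H$. Here $g_t$ is $\mathcal F_t$-measurable by (A.2), and $|g_t|\le C\sum_{i=0}^p\|z_{t+i}\|$.

Expand $\sum f_t^2/r_t$. The mixed terms form $p$ martingale transforms, in which $w_{t+j}$ has the coefficient
$$2\beta_{t,j}\Big(g_t+\sum_{i<j}\beta_{t,i}w_{t+i}\Big)\Big/r_t .$$
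These coefficients are square summable by (3.1), Lemma 3.2 and $\sum w_t^2/t^2<\infty$. The mixed terms therefore converge, and so $\sum_t\beta_{t,j}^2w_{t+j}^2/r_t<\infty$.

Lemma 3.1(ii) now gives $\sum_t\beta_{t,j}^2/r_t<\infty$ for each $j$. The vectors $A^{p-j}b$ span the autoregressive coordinates, which proves the claim. ■

## Main Results

**Theorem 3.4:** *Almost surely on $\mathcal R$, either $e_t\to0$, or $r_t/t\to\infty$ and every limit point $\hat e$ of $\{e_t\}$ satisfies $\hat e'v(\mu)=0$ for some unstable root $\mu$ of $\pi$.*

*Proof:* Suppose that $r_T\le CT$ along a subsequence. By Lemma 3.2 and (3.4), $e_s-e_T\to0$ uniformly for $T/2\le s\le T$. The sum of $1/r_s$ over this range is at least $1/(2C)$, so Lemma 3.3 forces $e_T^y\to0$ along the subsequence. Then
$$\sum_{s\le T}(x_s'e_T^x)^2\le2e_T'Z_Te_T+2\|e_T^y\|^2r_T=o(T),$$
and (A.3) gives $e_T^x\to0$. Since $\|e_t\|$ converges, $e_t\to0$.

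Now suppose that $r_t/t\to\infty$. Take a subsequence along which $e_T\to\hat e$ and $Z_T/r_T\to M$. Then $M\succeq0$, $\operatorname{tr}M=1$, and $M\hat e=0$ by (3.3). From (2.3) we have $\sum_{t\le T}\|z_{t+1}-Az_t\|^2=o(r_T)$. Thus $AZ_TA'=Z_{T+1}+o(r_T)$, and
$$AMA'\succeq M .$$
The range $V$ of $M$ is therefore contained in $AV$, so $AV=V$.

Restrict $A$ and $M$ to the complexification of $V$, where $M$ is positive definite. If $h$ is an eigenvector of the adjoint of $A|_V$ with eigenvalue $\bar\mu$, then $|\mu|^2h^*Mh\ge h^*Mh>0$. So every eigenvalue of $A|_V$ is unstable. The complexification of $V$ thus contains $v(\mu)$ for an unstable root $\mu$, and $\hat e$ is orthogonal to $V$. ■

**Theorem 3.5:** *Suppose that the unstable roots of $\pi$ are simple. Then $e_t^y$ converges a.s. on $\mathcal R$. If also $q\le1$ or $\pi$ has no unit root, then $e_t$ converges a.s. on $\mathcal R$.*

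*Proof:* By Theorem 3.4 we may assume $r_t/t\to\infty$.

*Step 1: Separation of the modes.* Let $\mathcal N$ consist of all sums of a sequence in $H$ and a sequence with $\sum_{t\le T}\|f_t\|^2=O(T)$. This space contains $u$ and $\nu$. It is preserved by shifts, by bounded multipliers, and by causal convolution with geometrically decaying kernels.

Let $\mu_1,\dots,\mu_J$ be the unstable roots. Write
$$z_t=\sum_j\xi_{j,t}v(\mu_j)+z_t^-,$$
with $z_t^-$ in the stable spectral subspace of $A$. By (2.3), $z^-\in\mathcal N$. By (2.3) and (3.5), $\{e_t'A^kz_t\}\in\mathcal N$ for each $k$. Hence $\sum_j\mu_j^k\,\xi_{j,t}\,e_t'v(\mu_j)$ belongs to $\mathcal N$ for $k=0,\dots,J-1$. Inverting the Vandermonde matrix gives
$$\{\xi_{j,t}\,e_t'v(\mu_j)\}\in\mathcal N\qquad\text{for each }j.\tag{3.6}$$

*Step 2: A limit point with $\hat e^y\ne0$ is the limit.* Choose a ball around $\hat e$ on which $\|e^y\|\ge\|\hat e^y\|/2$ and $|e'v(\mu_j)|\ge|\hat e'v(\mu_j)|/2$ for all $j$. Consider time intervals $I=[T,T')$ during which $e_t$ lies in this ball. If $\sum_{s\le t}\|f_s\|^2=O(t)$, partial summation gives
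$$\sum_{t\in I}\frac{\|f_t\|^2}{r_t}\le C\Big(\frac T{r_T}+\sum_{t\in I}\frac1{r_t}\Big)\le C'\Big(\frac T{r_T}+\sum_{t\ge T}\frac{\|e_t^y\|^2}{r_t}\Big).$$
By Lemma 3.3, it follows that $\sum_I\|f_t\|^2/r_t\to0$ as $T\to\infty$, uniformly in $T'$, for every $f\in\mathcal N$. By (3.6) and the choice of the ball, the same holds for $f_t=\hat e'z_t$. Now (2.2) gives
$$\|e_{T'}-\hat e\|^2-\|e_T-\hat e\|^2=\|e_{T'}\|^2-\|e_T\|^2+2\sum_{t\in I}\frac{\hat e'z_t\,(cu_t-w_{t+1})}{r_t}.$$
The right side tends to zero uniformly in $T'$. Take $T$ large with $e_T$ close to $\hat e$. Then there can be no first exit time from the ball, and $\sup_{t\ge T}\|e_t-\hat e\|$ is as small as we wish.

*Step 3: The remaining case $e_t^y\to0$.* If $q\le1$, convergence of $\|e_t\|$ and $\Delta e_t\to0$ imply convergence of $e_t$.

If there is no unit root, choose $k$ with $\|A^kh\|^2\ge3\|h\|^2$ on the unstable subspace. This subspace contains the range of every limit $M$ in the preceding proof. Hence, for large $T$,
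$$r_{T+k}\ge\operatorname{tr}\big(A^kZ_T(A^k)'\big)-o(r_T)\ge2r_T .$$
Thus $x\in H$, the series $\sum x_tu_t/r_t$ converges absolutely, and $e_t^x$ converges by (2.2). ■

# Chapter 4. Growth Analysis

In this chapter $-1\le a<1$ and $\rho\ge1$. We fix the inputs and vary the initial values. We say that *learning fails* for these inputs if deterministic $\theta_0,Y_0$ can be chosen to make $\mathrm P(\liminf\|e_t\|>0)$ arbitrarily close to one.

The initial values will depend on a small number $\varepsilon$ and a large number $\kappa$, chosen in this order. Constants $C$ are now deterministic and independent of $\varepsilon$, $\kappa$ and time. The random variable $X=\sup_t\|\nu_t\|/(t+1)$ is a.s. finite.

The first two sections use the condition
$$q\ge1,\quad\text{or }\pi\text{ has a root of modulus less than }\rho.\tag{4.1}$$
It says that $A$ has an eigenvalue $\mu_0$ with $|\mu_0|<\rho$. Let $l\neq0$ satisfy $l'A=\mu_0l'$. Choose a real unit vector $f$ with $l'f\ne0$ and a root $\mu$ of modulus $\rho$, and start from
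$$e_0=\varepsilon f,\qquad z_0=\kappa\operatorname{Re}v(\mu)+\nu_0 .$$
Then $r_0\ge\kappa^2$ and $l'z_0=l'\nu_0$.

Let $\tau$ be the first time at which $\|e_t\|^2>2\varepsilon^2$. Let $\Omega_\kappa$ be the event that, for all $T$,
$$\|e_{T+1}\|^2+\sum_{t\le T}c(2-c\lambda_t)\frac{u_t^2}{r_t}\le2\varepsilon^2,\qquad\Big\|\sum_{t\le T}\frac{z_tw_{t+1}}{r_t}\Big\|\le\varepsilon^2 .$$

**Lemma 4.1:** *Assume (4.1). Then $\mathrm P(\Omega_\kappa)\to1$ as $\kappa\to\infty$. Fix $\gamma>|\mu_0|$ and $C_0$. If $\varepsilon$ is small enough, then $\inf_t\|e_t\|>0$ on every path in $\Omega_\kappa$ that satisfies*
$$\frac{\|\nu_0\|^2}{r_0}+\sum_t\frac{\|\nu_{t+1}\|^2}{r_t}\le\sqrt\varepsilon,\qquad C_0r_t\ge\gamma^{2(t-s)}r_s\quad(s\le t).\tag{4.2}$$

*Proof:* By (3.1), the martingale in (3.2), stopped at $\tau$, and the martingale $\sum z_tw_{t+1}/r_t$ have second moments $O(\kappa^{-2})$. The sum of the last terms in (3.2) has mean $O(\kappa^{-2})$. The inequalities of Doob and Markov give the first claim.

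On the paths considered, $r_{t+1}\le Cr_t$. So $2-c\lambda_t\ge1/C$ for $t\ge1$, and $\sum u_t^2/r_t\le C\varepsilon^2$. The coordinate $\xi_t=l'z_t$ satisfies
$$\xi_{t+1}=\mu_0\xi_t+l'(au_tb+\nu_{t+1}).$$
By (4.2) and Young's inequality for the kernel $(|\mu_0|/\gamma)^t$, we get $\sum|\xi_t|^2/r_t\le C\sqrt\varepsilon$. Then (2.2) and the Cauchy–Schwarz inequality give $|l'(e_t-e_0)|\le C\varepsilon^{5/4}$. For small $\varepsilon$ this is at most $|l'e_0|/2$. ■

## Explosive Roots

**Proposition 4.2:** *If $\rho>1$ and (4.1) holds, learning fails for all inputs.*

*Proof:* Write $z=z^++z^-$, where $z^+$ is the spectral component for the eigenvalues of $A$ of modulus $\rho$. Choose $\gamma\in(1,\rho)$ larger than all other moduli. For some $d>0$ and suitable norms,
$$|Az^+|\ge(\gamma+d)|z^+|,\qquad|Az^-|\le(\gamma-d)|z^-| .$$
Take $\varepsilon$ small, and consider a path on which $X/\kappa$ is small. Suppose that $|z_t^-|\le|z_t^+|$ and $|z_t^+|\ge\gamma^t|z_0^+|$, as is true for $t=0$. Then both components of $au_tb+\nu_{t+1}$ have norm at most $d|z_t^+|$ on $\Omega_\kappa$. It follows that
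$$|z_{t+1}^+|\ge\gamma|z_t^+|\ge|z_{t+1}^-| ,$$
and by induction this holds for all $t$. So $r_t$ is comparable to $|z_t^+|^2$. The second condition in (4.2) follows, and the left side of the first is at most $CX^2/\kappa^2$. Apply Lemma 4.1. ■

## Simple Unit Roots

Here feedback may damp the unit roots, so the growth of $r_t$ has to be derived from the learning process. We need a fact about products of projections.

**Lemma 4.3:** (Güntürk/Thao (2019)) *Let $P_1,\dots,P_J$ be orthogonal projections of a finite-dimensional Hilbert space. There is a constant $C$ such that every sequence $d_{k+1}=(I-P_{j_k})d_k$, with arbitrary indices $j_k$, satisfies $\sum_k\|d_{k+1}-d_k\|\le C\|d_0\|$.*

Let $N(d)$ be the supremum of these sums over all such sequences with $d_0=d$. Then $N$ is a seminorm, $N(d)\le C\|d\|$, and $N(d-P_jd)\le N(d)-\|P_jd\|$. By convexity,
$$N\Big(d-\sum_j\alpha_jP_jd\Big)\le N(d)-\sum_j\alpha_j\|P_jd\|\qquad\text{if }\alpha_j\ge0,\ \sum_j\alpha_j\le1.\tag{4.3}$$

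By *bounded white noise inputs* we mean independent sequences $\{w_t\}$ and $\{x_t\}$, each bounded and i.i.d. with mean zero and nonsingular covariance. They satisfy (A.2) and (A.3) if the whole sequence $\{x_t\}$ is included in $\mathcal F_0$.

**Proposition 4.4:** *Suppose that $\rho=1$, that (4.1) holds, and that either the unit roots are simple or $a=0$. Then learning fails for bounded white noise inputs.*

*Proof:* We show that, for small $\varepsilon$ and large $\kappa$,
$$\mathrm E\sum_{t<\tau}1/r_t\le C\varepsilon.\tag{4.4}$$
Since $\tau=\infty$ on $\Omega_\kappa$, Markov's inequality and Lemma 4.1 with $\gamma=1$ then finish the proof.

Let $\mathrm E_t$ denote conditional expectation given $\nu_0,\dots,\nu_t$. Then $\mathrm E_t\nu_{t+1}=0$. Take $\kappa\ge1/\varepsilon$. For $t<\tau$,
$$\|\Delta e_t\|\le C(\varepsilon\lambda_t+\|z_t\|/r_t)\le C\varepsilon,\qquad\|z_{t+1}\|\le C(\|z_t\|+1).\tag{4.5}$$
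In particular $r_{t+1}\le Cr_t$.

Suppose first that the unit roots $\mu_1,\dots,\mu_J$ are simple. For small $e$, the matrix $A_e$ has simple eigenvalues $\mu_j(e)$ near $\mu_j$. Its right eigenvectors $v_j(e)=v(\mu_j(e))$ and left eigenvectors $l_j(e)$, normalized by $l_j(e)'v_j(e)=1$, are smooth in $e$. The rest of its spectrum stays in a disc of radius less than one. Put $v_j=v_j(0)$. Since $\pi(s)-ae'v(s)$ equals $-ae'v_j$ at $s=\mu_j$,
$$|\mu_j(e)-\mu_j|+\|v_j(e)-v_j\|\le C|e'v_j|.\tag{4.6}$$
Define
$$\zeta_{j,t}=l_j(e_t)'z_t,\qquad\ell_t=\sum_j|e_t'v_j|\,|\zeta_{j,t}|^2/r_t .$$
Fix $T$. Let $S$, $\Lambda$ and $L$ be the expected sums of $1/r_t$, $\lambda_t^2$ and $\ell_t$ over $t<T\wedge\tau$. We derive three inequalities between these finite numbers. The symbol $o(1)$ refers to $\kappa\to\infty$, uniformly in $T$.

*Step 1: $S\le CL+o(1)$.* Consider
$$\psi(\zeta,r)=r^{-3/4}(|\zeta|^2+r^{1/2})^{1/2}.$$
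As a function of $\zeta\in\mathbb C$, it is radial and convex. Its gradient has norm at most $\min(r^{-3/4},|\zeta|/r)$, and its Hessian is at least $I/(Cr)$ for $|\zeta|\le2r^{1/4}$. Put $\psi_t=\psi(\zeta_{1,t},r_t)$, so that $0\le\psi_t\le Cr_t^{-1/4}$. We pass from $\psi_t$ to $\psi_{t+1}$ by four changes.

- Multiplying $\zeta_{1,t}$ by $\mu_1(e_t)$ changes $\psi$ by at most $C\ell_t$, by (4.6).
- Adding $l_1(e_t)'\nu_{t+1}$ cannot lower the conditional mean. It raises it by at least $1/(Cr_t)$ if $|\mu_1(e_t)\zeta_{1,t}|\le r_t^{1/4}$. Indeed $l_1(0)'b\ne0$, because the vectors $A^kb$ span the autoregressive coordinates. In the opposite case $1/r_t\le C\lambda_tr_t^{-1/2}$.
- Replacing $l_1(e_t)$ by $l_1(e_{t+1})$ costs at most $C(\lambda_tr_t^{-1/4}+r_t^{-5/4})$, by (4.5).
- Replacing $r_t$ by $r_{t+1}$ multiplies $\psi$ by at least $1-\lambda_{t+1}$. This costs at most $C\lambda_{t+1}r_{t+1}^{-1/4}$.

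Summing and using (3.1), we get $S\le CL+o(1)+o(1)S$, as required.

*Step 2: $\Lambda\le C(1+L+S)$.* Let $\Pi_e$ be the spectral projection for the rest of the spectrum of $A_e$, and put
$$W_e(z)=\sum_j|l_j(e)'z|^2+\sum_{k\ge0}\|A_e^k\Pi_ez\|^2 .$$
This quadratic form is uniformly positive definite and smooth in $e$. By (4.6), $W_{e_t}(A_{e_t}z_t)\le W_{e_t}(z_t)+Cr_t\ell_t$. Write $W_t=W_{e_t}(z_t)$. Since $W_{t+1}(1/r_t-1/r_{t+1})\ge\lambda_{t+1}^2/C$, (4.5) gives
$$\mathrm E_t\Big[\frac{W_{t+1}}{r_{t+1}}+\frac{\lambda_{t+1}^2}C\Big]\le\frac{W_t}{r_t}+C\Big(\ell_t+\frac1{r_t}+\varepsilon\lambda_t^2+\lambda_tr_t^{-1/2}\Big).$$
Sum this inequality and absorb the term $C\varepsilon\Lambda$.

*Step 3: $L\le C\varepsilon(1+L+\Lambda+S)+o(1)$.* We remove the products of different modes from (2.2) by a corrector, as in the Poisson equation method of Benveniste/Métivier/Priouret (1990). On complex matrices define
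$$\mathcal A_eM=A_eMA_e',\qquad\mathcal D_eM=\sum_j\big(l_j(e)'M\overline{l_j(e)}\big)\,v_j(e)v_j(e)^* .$$
The map $\mathcal D_e$ is a projection that commutes with $\mathcal A_e$. On the kernel of $\mathcal D_0$, the map $\mathcal A_0$ does not have the eigenvalue $1$. So for small $e$ we may define
$$Q_e(z)=\big[(I-\mathcal A_e+\mathcal D_e)^{-1}(I-\mathcal D_e)(zz')\big]\,e .$$
This is quadratic in $z$, with coefficients that are $O(\|e\|)$ and Lipschitz in $e$. It satisfies
$$zz'e=\mathcal D_e(zz')e+Q_e(z)-Q_e(A_ez).\tag{4.7}$$

Put $\omega_t=\varepsilon(\lambda_t^2+\lambda_{t+1}^2+1/r_t+\ell_t)+\lambda_tr_t^{-1/2}$. By (4.5), the difference
$$Q_{e_{t+1}}(z_{t+1})/r_{t+1}-Q_{e_t}(A_{e_t}z_t)/r_t$$
is the sum of a martingale difference of size $O(\varepsilon\|z_t\|/r_t)$ and a term $O(\omega_t)$. By (4.6),
$$\frac c{r_t}\mathcal D_{e_t}(z_tz_t')e_t=\sum_j\alpha_{j,t}P_je_t+O(\varepsilon\ell_t),\qquad P_j=\frac{v_jv_j^*}{\|v_j\|^2},\quad\alpha_{j,t}=\frac{c\|v_j\|^2|\zeta_{j,t}|^2}{r_t}.$$
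Hence, by (2.2) and (4.7), $\tilde e_t=e_t-cQ_{e_t}(z_t)/r_t$ satisfies
$$\tilde e_{t+1}=\tilde e_t-\sum_j\alpha_{j,t}P_je_t+m_{t+1}+O(\omega_t),$$
where $\mathrm E_tm_{t+1}=0$ and $\|m_{t+1}\|\le C\|z_t\|/r_t$.

Let $k_t=\sum_{t\le s<T\wedge\tau}m_{s+1}$ and $d_t=\tilde e_t+k_t$. The recursion for $d_t$ has no martingale term. Moreover,
$$\mathrm E_t\|k_t\|\le Cr_t^{-1/2},\qquad\|d_t-e_t\|\le C\varepsilon\lambda_t+\|k_t\|,\qquad\sum_j\alpha_{j,t}\le C\lambda_t .$$
If $\sum_j\alpha_{j,t}\le1$, then (4.3) gives
$$N(d_{t+1})\le N(d_t)-\ell_t/C+C(\omega_t+\lambda_t\|k_t\|).$$
Otherwise $\lambda_t\ge1/C$. Then both $\ell_t$ and $\sum_j\alpha_{j,t}P_je_t$ are $O(\varepsilon\lambda_t^2)$, and the same inequality holds. Sum it, and use $\mathrm EN(d_0)\le C\varepsilon+o(1)$ and (3.1). This proves Step 3.

For small $\varepsilon$, the three steps give $L+S\le C\varepsilon+o(1)$. Letting $T\to\infty$ yields (4.4).

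If $a=0$, then $A_e=A$. Step 1 then applies to a fixed left eigenvector for a unit root of any multiplicity, and the first and third changes cost nothing. Hence $S=o(1)$. ■

## Multiple Unit Roots

For a multiple root we construct beliefs under which the economy stays slightly explosive forever. The geometry resembles the attracting petal of a parabolic fixed point in complex dynamics.

**Proposition 4.5:** *Suppose that $\rho=1$, $a\ne0$, and $\pi$ has a unit root $\mu$ of multiplicity $m\ge2$. Then learning fails for all inputs.*

*Proof:* *Step 1: The target.* Form a real monic polynomial $P$ from $\pi$ as follows. Keep one copy of $\mu$, and one of $\bar\mu$ if $\mu$ is not real. Multiply all other roots by $\gamma\in(0,1)$. As $a\ne0$, there is an $e^\circ\ne0$ with $\pi(s)-a\,v(s)'e^\circ=P(s)$.

For $e$ near $e^\circ$, the matrix $A_e$ has a simple eigenvalue $\mu(1+\eta(e))$ with $\eta(e^\circ)=0$ and eigenvector $v_e=v(\mu(1+\eta(e)))$. In a suitable fixed norm, $A_e$ contracts uniformly on the spectral complement of $v_e$ and $\bar v_e$. Write $v=v(\mu)$ and $\pi(s)=(s-\mu)^m\pi_0(s)$, and put $k=\mu^m\pi_0(\mu)$ and $D=\mu\,\frac{dP}{ds}(\mu)$. Then
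$$a\,e'v_e=k\eta^m+O(|\eta|^{m+1}),\qquad d\eta=(a/D)\,v'de\ \text{ at }e^\circ.\tag{4.8}$$
Also $(1-\gamma)^{m-1}k/D\to1$ as $\gamma\to1$. Define
$$F(\eta)=\big(k\eta^m+\varrho\,\overline{k\eta^m}\big)/D,\qquad\varrho=v'v/\|v\|^2 .$$

If $\mu$ is real, fix $\gamma$ with $k/D>0$ and let $\mathcal S=(0,\infty)$.

If $\mu$ is not real, then $|\varrho|<1$. Fix $\gamma$ with $|\arg(k/D)|+\arcsin|\varrho|<\pi/2$, where in angles $\pi$ has its usual meaning. For $\arg\eta=\vartheta$, the quotient $F(\eta)/\eta$ has a continuous argument $\Theta(\vartheta)$ with $|\Theta(\vartheta)-(m-1)\vartheta|<\pi/2$. Thus $\Theta(-\pi/2)<0<\Theta(\pi/2)$. Choose $[\vartheta_-,\vartheta_+]\subset(-\pi/2,\pi/2)$ on which $|\Theta|\le1$ and such that $\Theta(\vartheta_-)<0<\Theta(\vartheta_+)$. Let $\mathcal S$ be the sector of nonzero $\eta$ with argument in this interval. The field $-F$ points strictly into $\mathcal S$ along both edges.

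In both cases $-F$ strictly reduces the modulus on $\mathcal S$. By homogeneity there is a $d>0$ such that, for $\eta\in\mathcal S$, $|R|\le d|\eta|^m$ and $0<h|\eta|^{m-1}\le d$,
$$\eta^+=\eta-h(F(\eta)+R)\in\mathcal S,\qquad|\eta^+|\le|\eta|-dh|\eta|^m.\tag{4.9}$$
Here $R$ is real if $\mu$ is real. Choose $c_0>0$ with $\operatorname{Re}\eta\ge2c_0|\eta|$ on $\mathcal S$.

By (4.8), the differential of $\eta$ maps onto $\mathbb R$ in the real case and onto $\mathbb C$ otherwise. We can therefore choose $e_0=e^\circ+O(\varepsilon)$ such that $\eta(e_0)$ has modulus $\varepsilon$ and lies on the central ray of $\mathcal S$. Let $z_0=\kappa\operatorname{Re}v_{e_0}+\nu_0$.

*Step 2: The induction hypothesis.* Put $\eta_t=\eta(e_t)$. Decompose $z_t=\operatorname{Re}(\zeta_tv_{e_t})+z_t^-$ according to the spectrum of $A_{e_t}$, with $\zeta_t$ real if $\mu$ is real. Let $\chi_t=|z_t^-|/(|\zeta_t||\eta_t|^m)$, using the contracting norm. We show that, if $X/\kappa$ is small enough, then for all $t$
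$$\begin{gathered}\|e_t-e^\circ\|\le\sqrt\varepsilon,\qquad0<|\eta_t|\le2\varepsilon,\qquad\operatorname{Re}\eta_t\ge c_0|\eta_t|,\\ \chi_t\le\varepsilon^{-1/2},\qquad\|\nu_{t+1}\|\le|\eta_t|^{m+1}|\zeta_t|.\end{gathered}\tag{4.10}$$
These conditions hold initially, with $\chi_0\le1$. As long as they hold, $\|z_t\|$ is comparable to $|\zeta_t|$, and (2.2), (2.3) and (4.8) give
$$au_t=\operatorname{Re}(\zeta_tk\eta_t^m)+O\big(|\zeta_t||\eta_t|^m(\varepsilon+\chi_t)\big),\qquad\|\Delta e_t\|\le C\lambda_t(1+\chi_t)|\eta_t|^m,$$
$$\zeta_{t+1}/\zeta_t=\mu\big(1+\eta_t+O(\sqrt\varepsilon\,|\eta_t|)\big),\qquad\eta_{t+1}/\eta_t=1+O(\sqrt\varepsilon),$$
$$\chi_{t+1}\le\gamma_1\chi_t+C\lambda_t(1+\chi_t)+C\varepsilon,$$
with a fixed $\gamma_1<1$. In particular,
$$1+|\eta_t|/C\le|\zeta_{t+1}/\zeta_t|\le1+C\varepsilon.\tag{4.11}$$
The upper bound in (4.11), followed by the recursion for $\chi_t$, yields
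$$\lambda_t+\chi_t\le C\big((t+1)^{-1}+\varepsilon\big),\qquad\|\Delta e_t\|\le C\lambda_t|\eta_t|^m.\tag{4.12}$$
For small $\varepsilon$, the fourth condition in (4.10) therefore persists.

*Step 3: The beliefs stay near the target.* By (4.8) and (4.12),
$$\eta_{t+1}-\eta_t=-\frac c{Dr_t}\,v'\operatorname{Re}(\zeta_tv)\operatorname{Re}(\zeta_tk\eta_t^m)+O\Big(\lambda_t|\eta_t|^m\big((t+1)^{-1}+\sqrt\varepsilon\big)\Big).$$
For real $\mu$, the main term is $-c_1|\zeta_t|^2F(\eta_t)/r_t$ with $c_1=c\|v\|^2/2$. Otherwise it has this form with $c_1=c\|v\|^2/4$, plus terms containing $\zeta_t^2$ or $\bar\zeta_t^2$. These terms oscillate, since $\mu^2\ne1$.

Choose first a large window length $n_0$, then a large time $T_1$, and then a small $\varepsilon$. On a window of length $n_0$ beginning at $t\ge T_1$, the relative variations of $r_s$, $\eta_s$ and $\mu^{-s}\zeta_s$ are as small as we wish. The oscillating terms then contribute $O(\lambda_t|\eta_t|^m)$ over the whole window. Hence
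$$\eta_{t+n_0}=\eta_t-h(F(\eta_t)+R),\qquad h=c_1n_0|\zeta_t|^2/r_t,$$
with $h$ and $R$ as required in (4.9).

Up to time $T_1$ the vector $e_t$ moves by $O(T_1\varepsilon^2)$, so $\eta_{T_1}\in\mathcal S$. By (4.9), $\eta_t$ lies in $\mathcal S$ at the times $T_1+jn_0$, with decreasing modulus. By (4.9) and (4.12), the movement of $e_t$ over a window is at most $C$ times this decrease. Within a window, $\eta_t$ changes by a factor $1+O(n_0\varepsilon)$. Thus $\|e_t-e^\circ\|\le C\varepsilon$, and the first three conditions in (4.10) persist.

*Step 4: The inputs stay negligible.* Let $G_t=\log|\zeta_t/\zeta_0|$, which is increasing, and let $B_t=1+G_t+\log(t+1)$. Then
$$\sum_{s<t}\lambda_s\le1+\log(r_{t-1}/r_0)\le CB_t .$$
By (4.12), the increments of $|\eta_s|^{1-m}$ are $O(\lambda_s)$. Hence $|\eta_t|\ge c_\varepsilon/B_t$, where $c_\varepsilon$ denotes positive constants independent of $\kappa$ and $t$.

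Now (4.11) gives $G_t\ge c_\varepsilon t/B_t$, and so $G_t\ge c_\varepsilon\sqrt t$. Therefore
$$|\eta_t|^{m+1}|\zeta_t|\ge c_\varepsilon\kappa\exp(G_t)B_t^{-m-1}\ge c_\varepsilon\kappa(t+2).$$
This proves the last condition in (4.10) when $X\le c_\varepsilon\kappa$, and completes the induction. On that event $\|e_t\|\ge\|e^\circ\|-\sqrt\varepsilon>0$ for all $t$, and its probability tends to one as $\kappa\to\infty$. ■

# Chapter 5. Convergence Results

## Moderate Feedback

**Theorem 5.1:** *Suppose that (A.1)–(A.3) hold and $-1\le a<1$. Let $\phi$ be arbitrary.*

*(i) Almost surely, either $\theta_t\to\bar\theta$, or $r_t/t\to\infty$ and, for every limit point $\theta$ of the bounded sequence $\{\theta_t\}$, the polynomials $\pi_\theta$ and $\pi$ share an unstable root.*

*(ii) If the REE is stable, or if $q=0$ and $\pi$ is irreducible over $\mathbb R$, then $\theta_t\to\bar\theta$ a.s.*

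*(iii) If the unstable roots of $\pi$ are simple, the first $p$ components of $\theta_t$ converge a.s. If also $q\le1$ or $\pi$ has no unit root, then $\theta_t$ converges a.s.*

*Proof:* By Lemma 3.2, $\mathrm P(\mathcal R)=1$. Parts (i) and (iii) are then Theorems 3.4 and 3.5. In the stable case there is no unstable root to share. If $\pi$ is irreducible, a real monic polynomial of degree $p$ that shares a root with $\pi$ equals $\pi$. When $q=0$ this means $\theta=\bar\theta$. ■

The stable case of (ii) is Zenner's theorem. As an instance of (i), suppose that $1$ is the only unstable root, of any multiplicity. Then $\theta_{t,1}+\dots+\theta_{t,p}\to1$ a.s., so the agents always discover the unit root.

## Strong Feedback

The next theorem confirms the two kinds of divergence that Zenner saw in simulations. The proof of (i) follows the usual pattern for repelling points in stochastic approximation (Pemantle (1990)): the noise moves the estimate away, and a maximal inequality keeps it away.

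**Theorem 5.2:** *Suppose that (A.1)–(A.3) hold.*

*(i) If $a>1$, then $\liminf\|\theta_t-\bar\theta\|>0$ a.s. If also the REE is stable, then $\|\theta_t\|\to\infty$ a.s.*

*(ii) If $a<-1$, then for any $\phi$ and any inputs, deterministic initial values can be chosen to make $\mathrm P(\|\theta_t\|\to\infty)$ arbitrarily close to one. If $w_1$ has unbounded support and is independent of all other inputs, this probability is positive for all deterministic initial values with $y_0\ne0$.*

*Proof:* (i) Here $c<0$. By (3.2), the variable $V_t=r_{t-1}\|e_t\|^2$ satisfies
$$V_{t+1}\ge V_t+2|c|u_t^2+2(1-c\lambda_t)u_tw_{t+1}+\lambda_tw_{t+1}^2 .$$
Since $r_t\to\infty$, we have $\sum\lambda_t=\infty$. Lemma 3.1 then gives $V_t\to\infty$ a.s. Let $T$ be the first time at which $V_T\ge K$.

The matrix $B_t=I+|c|z_tz_t'/r_t$ does not shorten any vector. If $h_t$ is a unit vector in the direction of $B_te_t$, then
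$$\|e_{t+1}\|\ge\|e_t\|+h_t'z_tw_{t+1}/r_t .$$
By (3.1), the sum of these martingale terms from time $T$ on has conditional variance at most $\sigma^2/r_{T-1}\le\sigma^2\|e_T\|^2/K$. Doob's inequality gives
$$\mathrm P\Big(\inf_{t\ge T}\|e_t\|<\|e_T\|/2\Big)\le4\sigma^2/K .$$
Letting $K\to\infty$ proves the first claim. For a stable REE, Theorem 3.4 now implies $\mathrm P(\mathcal R)=0$, and Lemma 3.2 gives the second claim.

(ii) Write $e_t=(g_t,f_t')'$ with $g_t$ scalar, and fix $B\ge1$. Call time $t$ *expanding* if
$$|g_t|\ge\Gamma,\qquad\|f_t\|\le B|g_t|,\qquad r_t-y_t^2\le y_t^2/\Gamma .$$
Suppose that $t$ is expanding and $\|\nu_{t+1}\|\le|y_t|$. With $o(1)$ referring to $\Gamma\to\infty$, we have $u_t=(1+o(1))g_ty_t$. Then (2.2) and (2.3) give
$$g_{t+1}=(a+o(1))g_t,\qquad y_{t+1}=(a+o(1))g_ty_t,\qquad\|f_{t+1}-f_t\|=o(1)|g_t| .$$
Moreover, $r_{t+1}-y_{t+1}^2\le5y_t^2$. For large $\Gamma$, time $t+1$ is therefore expanding, with
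$$|y_{t+1}|\ge2|y_t|,\qquad|g_{t+1}|\ge\tfrac12(1+|a|)\,|g_t| .$$
Consequently $|g_t|\to\infty$ whenever some time $s$ is expanding and $|y_s|\ge\sup_{t\ge s}2^{s-t}\|\nu_{t+1}\|$.

For the first claim, take $s=0$, $e_0=\Gamma b$ and $Y_0=(\kappa,0,\dots,0)'$, and let $\kappa\to\infty$.

For the second, condition on all inputs except $w_1$. As $|w_1|\to\infty$,
$$e_1=z_0w_1/r_0+O(1),\qquad y_1=w_1+O(1),\qquad r_1-y_1^2=O(1).$$
So the conditions hold at $s=1$, with $B=2\|z_0\|/|y_0|$, for all large $|w_1|$. ■

## The Domain of Learnability

Call the model *exceptional* if $q=0$, $\pi$ is reducible over $\mathbb R$, and all its roots have the same modulus $\rho\ge1$. The exceptional parameters form a Lebesgue null set, which is empty if $q\ge1$ or $p=1$.

**Theorem 5.3:** *Let $a\ne1$ and suppose that the model is not exceptional. Then the REE is learnable if and only if $-1\le a<1$ and one of the following holds:*

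*(i) the REE is stable;*

*(ii) $q=0$ and $p=1$;*

*(iii) $q=0$, $p=2$ and $\bar\theta_1^2+4\bar\theta_2<0$.*

*In particular, for $q\ge1$ the REE is learnable if and only if $-1\le a<1$ and it is stable.*

*Proof:* Conditions (ii) and (iii) together say that $q=0$ and $\pi$ is irreducible. Sufficiency is therefore Theorem 5.1(ii). The restriction on $a$ is necessary by Theorem 5.2.

Suppose that $-1\le a<1$ and none of (i)–(iii) holds. Then $\rho\ge1$, and (4.1) holds because the model is not exceptional. If $\rho>1$, apply Proposition 4.2. If $\rho=1$ and either $a=0$ or the unit roots are simple, apply Proposition 4.4. In the remaining case, apply Proposition 4.5. ■

For $q=0$, the theorem confirms, as a statement about learnability, Zenner's conjecture that an unstable REE requires roots of equal modulus. These roots need not be explosive, since case (iii) includes a complex pair on the unit circle.

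Two questions remain open. Among the exceptional models with $-1\le a<1$, we have decided only those covered by Proposition 4.5. We also do not know whether Theorem 5.1(iii) extends to multiple unstable roots.

## Example

**Example 5.4:** Consider the cobweb market of Zenner (1994, Example 5.5), with demand slope $\beta>0$ and supply slope $\gamma>0$. A fraction $a_1$ of the firms expects the last price. The remaining fraction $a_2$ uses the SG-algorithm, with the last price and a constant as regressors. Then $p=q=1$, $a=-a_2\gamma/\beta$, and the root of $\pi$ is $-a_1\gamma/(\beta+a_2\gamma)$.

Let $a_2\gamma\le\beta$. By Theorem 5.1, both estimated coefficients converge a.s., and the limiting slope is the rational one. If $(a_1-a_2)\gamma<\beta$, the limiting intercept is rational as well. If $(a_1-a_2)\gamma>\beta$, Proposition 4.2 gives initial values from which the intercept converges to a wrong value with probability arbitrarily close to one.

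If $a_2\gamma>\beta$ and the supply shocks are i.i.d. Gaussian, Theorem 5.2 shows that the estimates explode with positive probability from every nonzero initial price. This is so even if the learning firms start with rational expectations. □
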